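\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
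\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf On Spectral Clustering under Generalized Gaussian Mixture Models: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ZWZZ} stated a misclustering bound for self-normalized spectral clustering when the data are monotone coordinate-wise transforms of a Gaussian mixture. We show that the bound is false as stated, and we give a short proof of a corrected version. The dependence on the separation, the covariance and the transformations is unchanged. The leading constant must depend on the number of clusters and on the normalization parameter, and the failure probability must depend on the dimension; we give a counterexample for each. The proof evaluates the $K$-means objective of the fitted partition on the noiseless means, and uses neither fitted centers nor eigenvector perturbation. We also recover the original bound, with its original constant, under a larger separation.
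\end{abstract}

\noindent{\it Keywords:} $g$-mixture models, $K$-means, Misclustering error, Spectral clustering

\section{Introduction}

Spectral clustering reduces the data to a few principal directions and runs $K$-means on the result. Its basic guarantee bounds the fraction of misclustered points by a multiple of the inverse squared signal-to-noise ratio. Such bounds appear in \citet[Lemma 4.2]{LZZ} for Gaussian mixtures and in \citet[Proposition 3.1]{ZZ} for an arbitrary noise matrix; see \citet[Lemma G.1]{DGMT} for a recent version. The usual proof, as in \citet[Lemma 5.3]{LR}, works with the fitted centers. It compares them with the true centers in Frobenius norm, discards the points whose fitted center is far away, and uses the remaining points to match the two sets of centers.

\citet{ZWZZ} take this route for a self-normalized embedding and a semiparametric model that allows skewed and heavy-tailed features. Their Theorem 2.1 is the subject of this paper. It cannot be proved as written, since it fails already for a mixture of two Gaussians. We identify what has to change and prove the corrected statement by a shorter argument.

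\subsection{The $g$-mixture model and our contributions}

Let $K\ge2$, and let $(z_i^*,\bX_i)\in\{1,\dots,K\}\times\mathbb R^p$, $i=1,\dots,n$, be independent, with $\Prob(z_i^*=k)=\lambda_k^*$ and
\begin{equation}\label{eq:model}
\bg^*(\bX_i)\mid z_i^*=k\ \sim\ \mathcal N(\bmu_k^*,\bSigma^*).
\end{equation}
Here $\bg^*$ applies a strictly increasing function $g_\ell^*$, with inverse $h_\ell$, to coordinate $\ell$. Write $(\sigma_\ell^*)^2=\Sigma^*_{\ell\ell}$ and $H_\ell(x)=\E h_\ell(x+\sigma_\ell^*W)$, where $W\sim\mathcal N(0,1)$. Let $J_\ell=[\min_k\mu_{k\ell}^*,\max_k\mu_{k\ell}^*]$, and let $\mathcal I$ be the set of $\ell$ for which $J_\ell$ is not a point. Define
\[
U_{\bg}^2=\max_{k,\ell}\E\{h_\ell'(\mu_{k\ell}^*+\sigma_\ell^*W)^2\},\qquad
L_{\bg}=\inf_{\ell\in\mathcal I}\inf_{x\in J_\ell}H_\ell'(x),\qquad
C_{\bg}=U_{\bg}/L_{\bg},
\]
and $R_{\min}=\min_{j\ne k}\|(\bSigma^*)^{-1/2}(\bmu_k^*-\bmu_j^*)\|_2>0$. We keep the standing conditions of \citet{ZWZZ}.

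\begin{assumption}\label{ass}
The weights satisfy $0<c_\lambda\le\lambda_k^*\le1-c_\lambda$, and the eigenvalues of $\bSigma^*$ lie in $[c_\Sigma^{-1},c_\Sigma]$. Each $h_\ell$ is locally absolutely continuous, and $C_{\bg}<\infty$. Each $g_\ell^*(X_{i\ell})$ has mean zero and variance one, and $\max_\ell\E|X_{i\ell}|^{4+\delta}\le M_{4+\delta}<\infty$ for some $\delta>0$.
\end{assumption}

Put $\rho=C_{\bg}c_\Sigma/R_{\min}$. Theorem 2.1 of \citet{ZWZZ} assumes
\begin{equation}\label{eq:sep}
R_{\min}\ge8c_\lambda^{-1/2}KC_{\bg}c_\Sigma,
\end{equation}
that is, $\rho^2\le c_\lambda/(64K^2)$. It asserts that, for every normalization parameter $\alpha\in(0,1)$, the misclustering error $\cL(\wh\bz)$ satisfies
\begin{equation}\label{eq:claim}
\begin{gathered}
\cL(\wh\bz)\le16(1+p/n)\rho^2\quad\text{with probability }1-O(n^{-1}),\\
\E\cL(\wh\bz)\le16(1+p/n)\rho^2+O(n^{-1}).
\end{gathered}
\end{equation}

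Our first contribution is a short proof of these two bounds with $16(1+p/n)$ replaced by $5K(5+1/\alpha)$ and with an explicit $O(n^{-1})$ term (Theorem~\ref{thm:main}). Under \eqref{eq:sep} they hold for every $\alpha\ge1/(10K)$. This range includes the value $\alpha=0.05$ used in the experiments of \citet{ZWZZ}.

Our second contribution concerns \eqref{eq:claim} itself. Proposition~\ref{prop:counter} shows that the dependence on $\alpha$ and on $K$ cannot be removed, and that the failure probability cannot be $O(n^{-1})$ uniformly in $p$. Proposition~\ref{prop:sixteen} proves \eqref{eq:claim} for all $K$ and $\alpha$ once the number $8$ in \eqref{eq:sep} is replaced by a constant depending on them.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, $\be_\ell$ for a coordinate vector, and $\bar\Phi(t)=\Prob(W>t)$. Let $\bmm_k=\E(\bX_i\mid z_i^*=k)$ and $\beps_i=\bX_i-\bmm_{z_i^*}$. The $p\times n$ matrices with columns $\bX_i$, $\bmm_{z_i^*}$ and $\beps_i$ are $\bX$, $\bM$ and $\bE$, so that $\bX=\bM+\bE$. The smallest true cluster has size $n_{\min}$, and $M_4=\max_\ell\E X_{i\ell}^4$. The orthogonal projection onto the span of $\bmm_1,\dots,\bmm_K$ is $\bP_0$.

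For a labeling $\bz\in\{1,\dots,K\}^n$, let $\cL(\bz)=\min_\pi n^{-1}\sum_i1\{\pi(z_i)\ne z_i^*\}$, where $\pi$ ranges over permutations. Let $\bQ_{\bz}$ be the $n\times n$ orthogonal projection that averages within the clusters of $\bz$. The $K$-means objective of $\bz$ on the columns of a matrix $\mathbf A$ is then $\|\mathbf A(\bI-\bQ_{\bz})\|_\F^2$.

\section{Spectral clustering with self-normalized embedding}

\subsection{The method}

Let $\wh\bU\wh\bD\wh\bV^\top$ be a rank-$K$ truncated singular value decomposition of $\bX$, with singular values $\wh d_1\ge\wh d_2\ge\cdots$ and left singular vectors $\wh\bu_j$. Zero singular values do not affect the embedding and are dropped. Algorithm 1 of \citet{ZWZZ} sets
\[
\wt\bD=(\wh\bD^2+\alpha\wh d_1^{\,2}\bI)^{-1/2}\wh\bD
\]
and returns the $K$-means labels $\wh\bz$ of the columns of $\wt\bD\wh\bV^\top$. As in that paper's analysis, $\wh\bz$ is a global minimizer of the objective.

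It is convenient to view the embedding as a linear map on $\mathbb R^p$. Let
\[
\bP=\wh\bU\wh\bU^\top,\qquad
\bT=\sum_{j}w_j\wh\bu_j\wh\bu_j^\top,\qquad
w_j^2=\frac{(1+\alpha)\wh d_1^{\,2}}{\wh d_j^{\,2}+\alpha\wh d_1^{\,2}},\qquad
\kappa=1+\frac1\alpha .
\]
Since $\bT\bX$ is a positive multiple of $\wh\bU\wt\bD\wh\bV^\top$, the labels $\wh\bz$ minimize $\|\bT\bX(\bI-\bQ_{\bz})\|_\F$. Since $1\le w_j^2\le\kappa$,
\begin{equation}\label{eq:T}
\|\bP\bx\|_2\le\|\bT\bx\|_2\le\sqrt\kappa\,\|\bP\bx\|_2\quad(\bx\in\mathbb R^p),
\qquad \|\bT\|_\F^2\le\kappa K.
\end{equation}
The upper bounds use nothing else about the normalization.

\subsection{Cluster recovery}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, let $\alpha\in(0,1)$, and set
\[
\Gamma=5K\Big(5+\frac1\alpha\Big),\qquad
C=100\Big(\frac{16p^2M_4}{c_\Sigma^2U_{\bg}^4}+\frac K{c_\lambda}\Big).
\]
With probability at least $1-C/n$,
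\begin{equation}\label{eq:main}
\min\{\cL(\wh\bz),c_\lambda\}<\Gamma\rho^2 .
\end{equation}
In particular, if $\Gamma\rho^2\le c_\lambda$, then
\[
\cL(\wh\bz)\le\frac{\Gamma C_{\bg}^2c_\Sigma^2}{R_{\min}^2}
\ \text{ with probability at least }1-\frac Cn,
\qquad
\E\cL(\wh\bz)\le\frac{\Gamma C_{\bg}^2c_\Sigma^2}{R_{\min}^2}+\frac Cn .
\]
The condition $\Gamma\rho^2\le c_\lambda$ follows from \eqref{eq:sep} whenever $\alpha\ge1/(10K)$.
\end{theorem}

The failure probability is of order $p^2/n$, as in the concentration estimate of \citet[Lemma S.1(i)]{ZWZZ}. The theorem therefore covers fixed and slowly growing dimension, the regime for which that paper claims consistency.

The proof bounds a single quantity from both sides. This quantity is $\|\bM(\bI-\bQ_{\wh\bz})\|_\F^2$, the objective that the fitted partition would have on noiseless data. It is small because $\wh\bz$ is optimal. It is large if $\wh\bz$ makes many errors, because it is a weighted sum over pairs of points placed in the same cluster. Fitted centers, the exceptional set of points and the matching of centers all drop out. The constants improve as well. For the unnormalized embedding, $\bT=\bP$, the same lines give the error bound of \citet[Proposition 3.1]{ZZ} for $K$ singular vectors with constant $18$ in place of $128$.

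The individual ingredients are known. The projection form of the objective, and its transfer from projected to original data, are standard in dimension reduction for $K$-means \citep{DFKVV,BZMD,CEMMP}. Bounding the error of a truncated singular value decomposition in operator norm, and passing to the Frobenius norm through the rank, goes back at least to \citet{McS} and \citet{KK}. The pairwise formula for a variance and the majority labeling of clusters are classical. The bounds on the observed means and covariances in Lemma~\ref{lem:moments}(i)--(ii) are due to \citet{ZWZZ}, and we include their short proofs.

\section{Further implications and extensions}

\subsection{Necessity of the corrections}

\begin{proposition}\label{prop:counter}
There are models satisfying Assumption~\ref{ass} and \eqref{eq:sep} with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $p\ge512$, a Gaussian mixture with $K=2$ and $\rho^2=1/p$ such that, for $\alpha=\rho^2/20$, almost surely $\cL(\wh\bz)>1/10$ for all large $n$.
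\item For each fixed $\alpha\in(0,1)$ and all large $K$, a model with $\liminf_{n\to\infty}\cL(\wh\bz)\ge K^{1-o(1)}\rho^2$ almost surely. Here $o(1)$ refers to $K\to\infty$.
\item For each fixed $\alpha\in(0,1)$, a sequence of models with $K=2$, $\rho^2=1/512$, $p=\lceil n^{2/5}\rceil$ and all constants in Assumption~\ref{ass} fixed, such that $\Prob\{\cL(\wh\bz)>1/3\}\ge n^{-9/10}$ for large $n$.
\end{enumerate}
\end{proposition}

In part (i), $16\rho^2\le1/32$, so both assertions in \eqref{eq:claim} fail. Since $1/10=\rho^2/(200\alpha)$, the order $1/\alpha$ in \eqref{eq:main} cannot be improved. Part (ii) shows that the exponent of $K$ cannot be lowered, and that no fixed choice of $\alpha$ rescues \eqref{eq:claim}. Part (iii) shows that $C$ must depend on $p$, even when $p/n\to0$.

The three parts correspond to three steps of the original proof. That proof bounds the squared condition number of the normalization by $2$, although it can approach $1+1/\alpha$. It attaches the side condition $\alpha>d_K^2/d_1^2$ to this step, but example (i) meets that condition, for the singular values of $\bX$ as well as those of $\bM$. The proof then ends with the constant $16K$, whereas the statement has $16$. Finally, it takes $\|\bE\|_2^2$ to be of order $n+p$ without deriving this.

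\subsection{Recovering the original form of the bound}

For fixed $K$ and $\alpha$, the constant $16$ is correct when the clusters are sufficiently separated. The reason is that the logarithmic Sobolev inequality gives slightly lighter tails than a variance bound does.

\begin{proposition}\label{prop:sixteen}
Suppose that Assumption~\ref{ass} holds, let $\alpha\in(0,1)$, and suppose that \eqref{eq:sep} holds with $8$ replaced by $e^{18K/\alpha}$. Then $\cL(\wh\bz)\le16\rho^2$ with probability at least $1-C'/n$, and $\E\cL(\wh\bz)\le16\rho^2+C'/n$. The constant $C'$ depends on the model, including $p$, and on $\alpha$, but not on $n$. In particular, \eqref{eq:claim} holds.
\end{proposition}

When the inverse transformations are Lipschitz, we also obtain the factor $1+p/n$ with a failure probability that is uniform in the dimension.

\begin{proposition}\label{prop:lip}
Suppose that Assumption~\ref{ass} holds and that every $h_\ell$ is $B$-Lipschitz. For all $n$, $p$ and $\alpha\in(0,1)$, with probability at least $1-e^{-(n+p)}$,
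\[
\min\{\cL(\wh\bz),n_{\min}/n\}\le23\,\Gamma\,(B/U_{\bg})^2(1+p/n)\rho^2 .
\]
\end{proposition}

\section{Conclusions and discussions}

The qualitative conclusion of \citet{ZWZZ} stands. For fixed $K$ and $\alpha$, the misclustering error under the $g$-mixture model is $O(C_{\bg}^2c_\Sigma^2/R_{\min}^2)$, and this follows from two moment bounds and one comparison of $K$-means objectives. The stated quantitative form does not stand. We have not optimized numerical constants, and we do not decide whether \eqref{eq:sep} implies \eqref{eq:claim} for particular small $K$ and moderate $\alpha$. We also leave open the best dependence of $C$ on $p$. The initialization and kernel results of that paper are not examined here.

\section*{Appendix}
\renewcommand\thesubsection{S.\arabic{subsection}}
\renewcommand\theequation{S.\arabic{equation}}
\renewcommand\thelemma{S.\arabic{lemma}}
\setcounter{subsection}{0}
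\setcounter{equation}{0}

\subsection{Proof of the main theorem}

Set $\tau=c_\Sigma^{1/2}U_{\bg}$ and $\Delta=c_\Sigma^{-1/2}L_{\bg}R_{\min}$, so that $\rho=\tau/\Delta$. We use two lemmas, proved in Section~\ref{sec:lem}.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item $\|\bmm_k-\bmm_j\|_2\ge\Delta$ for $j\ne k$;
\item $\operatorname{Cov}(\bX_i\mid z_i^*=k)\preceq\tau^2\bI$ for every $k$;
\item the event $\mathcal E=\{\|\bE\|_2^2\le1.1\,n\tau^2,\ n_{\min}\ge0.9\,nc_\lambda\}$ has probability at least $1-C/n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:count}
Every labeling $\bz$ satisfies $\|\bM(\bI-\bQ_{\bz})\|_\F^2\ge\frac12\Delta^2\min\{n\cL(\bz),n_{\min}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bQ=\bQ_{\wh\bz}$. By \eqref{eq:T}, the optimality of $\wh\bz$, and $\bM(\bI-\bQ_{\bz^*})=0$,
\begin{equation}\label{eq:opt}
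\|\bP\bX(\bI-\bQ)\|_\F\le\|\bT\bX(\bI-\bQ)\|_\F\le\|\bT\bE(\bI-\bQ_{\bz^*})\|_\F\le\sqrt{\kappa K}\,\|\bE\|_2 .
\end{equation}
Among matrices of rank at most $K$, the truncated decomposition $\bP\bX$ is closest to $\bX$ in operator norm. As $\bM$ has rank at most $K$,
\begin{equation}\label{eq:svd}
\|\bM-\bP\bX\|_2\le\|\bE\|_2+\|\bX-\bP\bX\|_2\le2\|\bE\|_2 .
\end{equation}
Now $\bM=\bP_0\bP\bX+\bP_0(\bM-\bP\bX)$ and $\|\bP_0\|_\F\le\sqrt K$, so
\[
\|\bM(\bI-\bQ)\|_\F\le\sqrt K(\sqrt\kappa+2)\|\bE\|_2 .
\]
Lemma~\ref{lem:count} and the inequality $2K(\sqrt\kappa+2)^2\le4K(\kappa+4)=0.8\,\Gamma$ give the deterministic bound
\begin{equation}\label{eq:det}
\min\Big\{\cL(\wh\bz),\frac{n_{\min}}n\Big\}\le2K(\sqrt\kappa+2)^2\frac{\|\bE\|_2^2}{n\Delta^2}\le0.8\,\Gamma\frac{\|\bE\|_2^2}{n\Delta^2}.
\end{equation}
On $\mathcal E$, the left side is at least $0.9\min\{\cL(\wh\bz),c_\lambda\}$ and the right side is at most $0.88\,\Gamma\rho^2$. This proves \eqref{eq:main}.

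If $\Gamma\rho^2\le c_\lambda$, the minimum in \eqref{eq:main} must be $\cL(\wh\bz)$, and the bound in expectation follows from $\cL\le1$. If $\alpha\ge1/(10K)$, then $\Gamma\le25K+50K^2\le64K^2$, so \eqref{eq:sep} gives $\Gamma\rho^2\le c_\lambda$.
\end{proof}

\subsection{Proofs of the further results}

Theorem~\ref{thm:main} does not depend on this section. Here we do need the fitted centers. Relabel $\wh\bz$ so that the identity permutation attains $\cL(\wh\bz)$, and let $\bc_k$ be the average of $\bP\bX_i$ over $\{i:\wh z_i=k\}$. Optimality of $\wh\bz$ implies that $k=\wh z_i$ minimizes $\|\bT(\bX_i-\bc_k)\|_2$. The next lemma, also proved in Section~\ref{sec:lem}, parallels the bound on the centers in \citet[Proposition 3.1]{ZZ}.

\begin{lemma}\label{lem:centers}
If $\Gamma\rho^2\le c_\lambda/2$, then $\max_k\|\bc_k-\bmm_k\|_2^2\le\Delta^2\,\Gamma\rho^2/c_\lambda$ on $\mathcal E$.
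\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:counter}(i)]
Take equal weights, latent means $\pm\one/\sqrt2$, $\bSigma^*=\bI/2$ and $h_\ell(y)=5+\sqrt2y$. Then $c_\lambda=1/2$, $c_\Sigma=2$, $C_{\bg}=1$ and $R_{\min}^2=4p$. Thus $\rho^2=1/p$, and \eqref{eq:sep} holds. The data are $\bX_i=(5+\zeta_i)\one+\bW_i$, where $\zeta_i=\pm1$ codes the label and $\bW_i\sim\mathcal N(0,\bI)$. All limits below are almost sure as $n\to\infty$.

We have $n^{-1}\bX\bX^\top\to\bI+26\,\one\one^\top$. Hence $\wh\bu_2^\top\one\to0$ and $\wh d_2^{\,2}/\wh d_1^{\,2}\to(1+26p)^{-1}<\alpha$. Up to a common factor, the embedded points are $(\omega\,\wh\bu_1^\top\bX_i,\,y_i)$, where $y_i=\wh\bu_2^\top\bX_i$ and, eventually,
\[
\omega^2=(\alpha+\wh d_2^{\,2}/\wh d_1^{\,2})/(1+\alpha)\le2\alpha .
\]
$K$-means maximizes the sum of the between-cluster variances of the two coordinates. The first coordinate contributes at most its sample variance, which is at most $2\alpha(p+1)+o(1)<0.11$.

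For a partition coded by signs $s_i$, the second coordinate contributes $\operatorname{cov}_n(s,y)^2/\operatorname{var}_n(s)$, in terms of sample moments. We have $y_i=\wh\bu_2^\top\bW_i+o(1)$ uniformly in $i$. By the strong law, applied uniformly over the unit sphere of $\mathbb R^p$, the sample means of $y_i$, $\zeta_iy_i$, $y_i^2$ and $|y_i|$ tend to $0$, $0$, $1$ and $\sqrt{2/\pi}$. The partition $s_i=\operatorname{sign}(y_i)$ therefore scores at least $2/\pi-o(1)>0.63$.

A partition with error at most $1/10$ can be coded so that $n^{-1}\sum_i(s_i-\zeta_i)^2\le0.4$ and $|n^{-1}\sum_is_i|\le0.2+o(1)$. By the Cauchy--Schwarz inequality it scores at most $0.11+0.4/0.96+o(1)<0.53$, so it is not optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}(ii)]
Let $N=512K^3$, and split $p=KN$ coordinates into $K$ blocks of size $N$, with indicator vectors $\bb_k$. Take equal weights. Given label $k$, let $\bY=\bb_k+\bW$ with $\bW\sim\mathcal N(0,\bI)$, and apply to every coordinate the function
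\[
h(y)=y+2N(y-t-1)_+-c,\qquad\text{where }\bar\Phi(t)=(2N)^{-2}\text{ and }\E h(W)=0 .
\]
Then $h'\ge1$, and $\E h'(Y_\ell)^2\le2+2(2N)^2\bar\Phi(t)=4$ in every component. Standardizing the $Y_\ell$, whose marginal variances lie in $[1,2]$, changes neither $C_{\bg}\le2$ nor $R_{\min}^2=2N$, and allows $c_\Sigma=2$. Hence $\rho^2\le8/N=1/(64K^3)$, which is \eqref{eq:sep}.

Since $\E(W-t)_+\le\bar\Phi(t)$ for $t\ge1$, we have $0\le c\le1/(2N)$ and $\bmm_k=\beta\bb_k$ with $1\le\beta\le1+1/(2N)$. The means are orthogonal, with common length $a=\beta\sqrt N$. By symmetry, $\E\bX_i\bX_i^\top$ is a multiple of $\bI$ plus $(a^2/K)\bP_0$. By the strong law, almost surely $\bT\to\bP_0$ and $\mathcal E$ holds for all large $n$. As $\Gamma\rho^2/c_\lambda\to0$ when $K\to\infty$, Lemma~\ref{lem:centers} then gives $\max_k\|\bc_k-\bmm_k\|_2\le a/20$ for large $K$.

Consider an observation $\bx=\bmm_k+\beps$ with label $k$, and a coordinate $\ell$ in a block $j\ne k$. Put $q=\bar\Phi(t+2)$ and $\br=\bP_0(\beps-\epsilon_\ell\be_\ell)$. The coordinates of $\beps$ are independent, with variances at most $4$ by \eqref{eq:poincare} below, so $\E\|\br\|_2^2\le4K$. Let $F_\ell$ be the event that $W_\ell$ is the only coordinate of $\bW$ above $t+2$ and that $\|\br\|_2^2\le16K$. These events are disjoint, and $\Prob(F_\ell)\ge q(1-pq-1/4)\ge q/2$.

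On $F_\ell$ we have $x_\ell\ge2N$, so $\bP_0\bx=\bmm_k+s\,\bmm_j+\br$ with $s=x_\ell/(\beta N)\ge3/2$. For large $K$,
\[
\|\bP_0\bx-\bmm_k\|_2-\|\bP_0\bx-\bmm_j\|_2\ge a\big\{s-\sqrt{1+(s-1)^2}\big\}-8\sqrt K\ge a/4 ,
\]
because the expression in braces increases in $s$ and exceeds $1/3$ at $s=3/2$. Thus, for large $n$, every such observation in a fixed ball satisfies $\|\bT(\bx-\bc_j)\|_2<\|\bT(\bx-\bc_k)\|_2$ and is misclustered. Letting the ball grow gives $\liminf_n\cL(\wh\bz)\ge(K-1)Nq/2$. Finally, $\log\bar\Phi(t+2)\sim\log\bar\Phi(t)$ as $t\to\infty$, so $q=N^{-2}K^{-o(1)}$. Since $\rho^2\le8/N$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}(iii)]
Take the first $512$ coordinates as in part (i). Let the others be copies of $h(W)$, independent of each other and of everything else, where $h(y)=cye^{y^2/9}$ and $c>0$ is chosen so that $\E h'(W)^2\le2$. Then $C_{\bg}=1$, $\rho^2=1/512$, and Assumption~\ref{ass} holds with $\delta=1/4$. Also, $\Prob\{|h(W)|>x\}=x^{-9/2+o(1)}$.

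Let $\bX^{(i\ell)}$ be $\bX$ with the entry $X_{i\ell}$ set to zero, so that $\|\bX^{(i\ell)}\|_2\le2\|\bX\|_2$. Since $p^2=o(n)$, Lemma~\ref{lem:moments}(iii) provides a constant $D$ with $\Prob(2\|\bX\|_2\le D\sqrt n)\ge1/2$ for large $n$. For $\ell>512$, let
\[
F_{i\ell}=\{|X_{i\ell}|>\sqrt n\log n\}\cap\{\|\bX^{(i\ell)}\|_2\le D\sqrt n\}.
\]
The two conditions are independent, and the events $F_{i\ell}$ are disjoint once $\log n>D$. Their union has probability at least $np\cdot n^{-9/4+o(1)}=n^{-17/20+o(1)}$.

On $F_{i\ell}$ we have $\bX/X_{i\ell}=\be_\ell\be_i^\top+o(1)$ in operator norm, and hence $\wh\bV\wt\bD^2\wh\bV^\top=\be_i\be_i^\top/(1+\alpha)+o(1)$. So $\wh\bz$ maximizes
\[
\operatorname{tr}(\bQ_{\bz}\wh\bV\wt\bD^2\wh\bV^\top)=(\bQ_{\bz})_{ii}/(1+\alpha)+o(1),
\]
where the error is uniform in $\bz$. As $(\bQ_{\bz})_{ii}$ is the reciprocal of the size of the cluster containing $i$, that cluster is $\{i\}$ for large $n$. Then $\cL(\wh\bz)\ge(n_{\min}-1)/n$. The claim follows because $\Prob(n_{\min}<0.4n)$ is exponentially small.
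\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sixteen}]
Put $t=\Delta/(8\sqrt\kappa)$ and $x=t^2/(K\tau^2)=1/(64\kappa K\rho^2)$. Since $2\le\kappa\le2/\alpha$, we have $\Gamma\le15\kappa K$ and $\rho^2\le c_\lambda K^{-2}e^{-18\kappa K}$. Hence $64\kappa\Gamma\rho^2\le c_\lambda$ and $\log x\ge16\kappa K$. By Lemma~\ref{lem:centers}, $\max_k\|\bc_k-\bmm_k\|_2\le t$ on $\mathcal E$.

We first argue as in \citet[Lemma 3.1]{ZZ}. On $\mathcal E$, if $z_i^*=k$ and $\wh z_i=j\ne k$, then \eqref{eq:T} gives
\[
\Delta-2t\le\|\bT(\bc_j-\bc_k)\|_2\le2\|\bT(\bX_i-\bc_k)\|_2\le2\sqrt\kappa\,(\|\bP\beps_i\|_2+t).
\]
Every misclustered point therefore has $\|\bP\beps_i\|_2\ge2t$.

Next fix a nonrandom orthogonal projection $\bP'$ of rank at most $K$. Given $z_i^*$, regard $f=\|\bP'\beps_i\|_2/(\tau\sqrt K)$ as a function of the Gaussian vector $\bY=\bg^*(\bX_i)$. Lemma~\ref{lem:moments}(ii) gives $\E f^2\le1$. Also $|\partial_\ell f|\le\|\bP'\be_\ell\|_2\,|h_\ell'(Y_\ell)|/(\tau\sqrt K)$, so $\E(\nabla f^\top\bSigma^*\nabla f)\le1$. The Gaussian logarithmic Sobolev inequality \citep{Gross} states that
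\[
\E(f^2\log f^2)-\E f^2\log\E f^2\le2\,\E(\nabla f^\top\bSigma^*\nabla f)
\]
whenever $f$ and its weak gradient are square integrable. As $u\log u\ge-1/e$, it follows that $\E\{f^2(\log f^2)_+\}\le3$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Prob(\|\bP'\beps_i\|_2\ge t)=\Prob(f^2\ge x)\le\frac3{x\log x}\le12\rho^2 .
\end{equation}

By compactness, the orthogonal projections of rank at most $K$ have a finite $(t/\Delta)$-net $\mathcal P$ in Frobenius norm. By \eqref{eq:tail} and Chebyshev's inequality, with probability at least $1-3|\mathcal P|/(n\rho^2)$, each $\bP'\in\mathcal P$ has at most $14n\rho^2$ indices with $\|\bP'\beps_i\|_2\ge t$. Take $\bP'\in\mathcal P$ nearest to $\bP$. On $\mathcal E$, the number of indices with $\|(\bP-\bP')\beps_i\|_2\ge t$ is at most $\|\bP-\bP'\|_\F^2\|\bE\|_2^2/t^2\le1.1\,n\rho^2$. On both events, $\cL(\wh\bz)\le15.1\rho^2$. The proposition follows with $C'=C+3|\mathcal P|/\rho^2$.
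\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Condition on the labels. For unit vectors $\bu$ and $\bv$, the variable $\bu^\top\bE\bv$ is a centered $c_\Sigma^{1/2}B$-Lipschitz function of a standard Gaussian vector. It therefore exceeds $s>0$ with probability at most $\exp\{-s^2/(2c_\Sigma B^2)\}$ \citep[Theorem 5.6]{BLM}. The two unit spheres have $1/4$-nets of sizes at most $9^p$ and $9^n$, and $\|\bE\|_2$ is at most twice the maximum of $\bu^\top\bE\bv$ over these nets. Take $s^2=7c_\Sigma B^2(n+p)$. Since $9e^{-7/2}<e^{-1}$, we get $\|\bE\|_2^2\le28c_\Sigma B^2(n+p)$ with probability at least $1-e^{-(n+p)}$. Substitute this into \eqref{eq:det}.
\end{proof}

\subsection{Proofs of technical lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
(i) We have $m_{k\ell}=H_\ell(\mu_{k\ell}^*)$, and the Gaussian convolution $H_\ell$ is smooth. The mean value theorem gives $|m_{k\ell}-m_{j\ell}|\ge L_{\bg}|\mu_{k\ell}^*-\mu_{j\ell}^*|$, both sides being zero if $\ell\notin\mathcal I$. Hence $\|\bmm_k-\bmm_j\|_2\ge L_{\bg}\|\bmu_k^*-\bmu_j^*\|_2\ge\Delta$.

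(ii) For $\bY\sim\mathcal N(\bmu_k^*,\bSigma^*)$, the Gaussian Poincar\'e inequality \citep[Chapter 1]{Bog} states that
\begin{equation}\label{eq:poincare}
\operatorname{Var}f(\bY)\le\E\{\nabla f(\bY)^\top\bSigma^*\nabla f(\bY)\}
\end{equation}
whenever $f$ and its weak gradient are square integrable. For a unit vector $\bu$ and $f(\bY)=\sum_\ell u_\ell h_\ell(Y_\ell)$, the right side is at most $c_\Sigma\sum_\ell u_\ell^2\,\E h_\ell'(Y_\ell)^2\le\tau^2$.

(iii) The $\beps_i$ are independent and identically distributed, and $\E(\bE\bE^\top)\preceq n\tau^2\bI$ by (ii). Moreover,
\[
\E\|\bE\bE^\top-\E(\bE\bE^\top)\|_\F^2\le n\,\E\|\beps_1\|_2^4\le16np^2M_4 .
\]
Chebyshev's inequality gives $\Prob(\|\bE\|_2^2>1.1n\tau^2)\le1600p^2M_4/(n\tau^4)$. It also shows that cluster $k$ has fewer than $0.9n\lambda_k^*$ members with probability at most $100/(nc_\lambda)$. Adding these $K+1$ bounds gives $C/n$.
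\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\pi(a)$ be a most frequent true label in $G_a=\{i:z_i=a\}$, chosen arbitrarily if $G_a$ is empty. Let $b_a$ be the number of members of $G_a$ whose true label is not $\pi(a)$. Every member of $G_a$ differs in true label from at least $b_a$ others. By the pairwise formula for a variance and Lemma~\ref{lem:moments}(i),
\[
\|\bM(\bI-\bQ_{\bz})\|_\F^2=\sum_{a:\,G_a\ne\emptyset}\frac1{2|G_a|}\sum_{i,j\in G_a}\|\bmm_{z_i^*}-\bmm_{z_j^*}\|_2^2\ge\frac{\Delta^2}2\sum_ab_a .
\]
If $\pi$ is a permutation, then $\sum_ab_a\ge n\cL(\bz)$. Otherwise $\pi$ misses some true label. All points with that label are then counted, so $\sum_ab_a\ge n_{\min}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centers}]
On $\mathcal E$, \eqref{eq:det} gives $n\cL(\wh\bz)\le0.44\,nc_\lambda<n_{\min}/2$. Hence at least $n_{\min}/2$ columns of $\bM-\bP\bX\bQ_{\wh\bz}$ equal $\bmm_k-\bc_k$. By \eqref{eq:opt} and \eqref{eq:svd}, this matrix has operator norm at most $(2+\sqrt{\kappa K})\|\bE\|_2$. Therefore
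\[
\|\bmm_k-\bc_k\|_2^2\le\frac{2K(\sqrt\kappa+2)^2\|\bE\|_2^2}{n_{\min}}\le\frac{0.88\,\Gamma\tau^2}{0.9\,c_\lambda}\le\frac{\Delta^2\,\Gamma\rho^2}{c_\lambda}.\qedhere
\]
\end{proof}

\end{document}
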